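\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assm}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\Deg}{\mathrm{Deg}}
\newcommand{\Pout}{P_{\mathrm{out}}}

\title{A short proof of node-level community recovery\\
in edge exchangeable block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks built from sequences of interactions often carry latent communities.
For the block vertex components model (B-VCM), the consistency theorem of Zhang
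and Dempsey bounds the misclassification rate of one round of majority voting
and shows that high-degree nodes are recovered. We give a short proof of this
theorem. If every node in a set loses its vote, then the set loses its pooled
vote, and given the degrees the pooled vote comes from sampling without
replacement. Both conclusions follow from the resulting estimate. The argument
needs no independence between nodes and no auxiliary directed model. It gives
the stated constants, and it holds simultaneously for all current labelings
with a given margin, including labelings computed from the data.

\medskip
\noindent\textbf{\textit{Keywords---}} Edge Exchangeable Model, Community
Detection, Majority Vote, Sampling Without Replacement
\end{abstract}

\section{Introduction}

Messages, comments and replies reach an observer one at a time, and the network
of users is assembled from them afterwards. Edge exchangeable
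models~\cite{CD18} describe such data by sampling the interactions. Zhang and
Dempsey~\cite{ZD} added latent communities to this framework through the B-VCM,
in which each community has a power-law degree distribution.

Their guarantee for community detection, \cite[Theorem~2.12]{ZD}, concerns the
rule that gives each node the label most common among its neighbors. It has two
conclusions: an exponential tail bound for the misclassification rate, and
consistency on nodes of growing degree. The obstacle in proving it is
dependence, since one interaction casts a vote at both of its ends.

Our aim is a proof in which this dependence never has to be analyzed. We bound
the probability that a whole set of nodes is misclassified, by treating the set
as a single node.

\subsection{Relevant Prior Work}

The proof in \cite[Section~A.1]{ZD} adapts the analysis of the stochastic block
model by Amini, Chen, Bickel and Levina~\cite{ACBL}. It fixes a labeling and
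passes to a directed model, where the errors at different nodes are
independent. Bernstein's inequality is applied at each node, and a Chernoff
bound across nodes. The in-degree and out-degree bounds are then added, which
doubles both the threshold and the probability in the stated inequality. High
degrees are treated in a further lemma, given without proof, that calls for a
cutoff balancing two rates. We know of no other proof of the theorem. All our
references to~\cite{ZD} are to the arXiv version; we have not examined the
supplement to the journal version. Recovery of high-degree nodes has also been
studied in preferential attachment networks~\cite{WW}.

The ingredients we use are known. Chernoff bounds follow from bounds on
intersections of events, without independence~\cite{PS,IK,LL}. Sampling without
replacement obeys the exponential bounds of sampling with
replacement~\cite{Hoe}; we need only the case given by Maclaurin's
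inequality~\cite{HLP}. Adding up votes over a set of nodes is a familiar device
for stochastic block models, see for instance~\cite{DHLSS}, and a union bound
over initial labelings appears in~\cite{ACBL}. What is new here is the
conditioning that makes these tools apply directly to the undirected B-VCM.

\subsection{Outline and main contributions}

This paper contributes the following.
\begin{enumerate}
\item In Theorem~\ref{thm:main} we state the consistency theorem with its
conditioning made explicit, uniformly over the current labeling and for every
diverging sublinear degree cutoff.
\item We prove one estimate for pooled votes, Lemma~\ref{lem:pool}. Summing it
over all sets gives the tail bound, and applying it to single nodes gives
high-degree consistency.
\item The constant in~\cite{ZD} was computed from a degree law that differs
from the true limit. Proposition~\ref{prop:deg} compares the two laws, which
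lets us prove the bound with the constant as printed.
\end{enumerate}
Section~\ref{sec:disc} gives a summary, and Appendix~\ref{app} contains the
complete proofs.

\section{Block Edge Exchangeable Model}

\subsection{Motivating Example}

Suppose that a user receives one vote for her true block and two against it,
and that a second user receives two for and two against. If the two users have
interacted, these outcomes are dependent. Now merge them. The merged user has
seven votes and no majority in favor, and the same happens whenever neither
user has a majority in favor. A bound of the form $w^d$ for the chance that $d$
votes fail therefore gives $w^7=w^3w^4$ for the pair. This is the bound that
independence would have supplied.

\subsection{Notations and Data}

The population is countable, and $B(i)\in\{1,2\}$ is the block of node $i$. In
each block the propensities $(f_i)$ follow the $\mathrm{GEM}(\alpha,\theta)$
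distribution, independently between blocks, with $0<\alpha<1$ and
$\theta>-\alpha$. In particular they are positive and sum to one in each block.
We use the mixture form of the B-VCM \cite[Eq.~(5)]{ZD} under the symmetry
condition of \cite[Section~A.1]{ZD}.

\begin{assm}[Balanced setting]\label{assm}
Given $f=(f_i)$, the interactions $E_1,E_2,\ldots$ are independent, with
\begin{equation}\label{eq:model}
\Prob(E_k=(s,r)\mid f)=\tfrac12\,\B(B(s),B(r))\,f_sf_r ,
\end{equation}
where $\B(1,1)=\B(2,2)=a>1/2$ and $\B(1,2)=\B(2,1)=1-a$.
\end{assm}

Each interaction has two \emph{ends}, and each end is the \emph{partner} of the
other. Among the first $m$ interactions, let $\Deg(i)$ be the number of ends at
node $i$. As in \cite[Section~A.1]{ZD}, a loop counts twice. Let $V_m$ be the
set of nodes of positive degree, $v_m=|V_m|$, and
$V_m^D=\{i:\Deg(i)\ge D\}$. Let $\F_m$ be the $\sigma$-field generated by $f$
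and the degrees.

\begin{defn}[Updating rule and margin]\label{def:rule}
For a labeling $\ell:V_m\to\{1,2\}$, let $\Deg(i,b)$ count the ends at $i$
whose partner is at a node labeled $b$. The \emph{updated label} is
$\hat B(i)=1$ if $\Deg(i,1)>\Deg(i,2)$, and $\hat B(i)=2$ otherwise. When both
blocks have been observed, put
\[
\gamma_b=\frac{\sum_{i\in V_m:\,B(i)=\ell(i)=b}f_i}
{\sum_{i\in V_m:\,B(i)=b}f_i},\qquad
\mu_b=a(2\gamma_b-1)-(1-a)(2\gamma_{3-b}-1).
\]
The \emph{margin} of $\ell$ is $\mu_{\min}(\ell)=\min(\mu_1,\mu_2)$.
\end{defn}

At a node without loops, the rule picks a label that maximizes the product of
the factors $\B$ in the likelihood; this is the approximate update
of~\cite{ZD}. The condition imposed there on the current labeling requires a
positive margin. The \emph{misclassification rate} of $\ell$ on a set of nodes
is the fraction of the set on which $\hat B\ne\rho B$, minimized over the two
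permutations $\rho$ of $\{1,2\}$. The two fractions sum to one, so the rate is
at most $1/2$. We take it to be zero on the empty set.

\subsection{Statistical properties of B-VCM}

Fix $\mu\in(0,1]$, which may depend on $f$, and put
\[
w=e^{-\mu^2/4},\qquad
Q_m=\frac1{v_m}\sum_{i\in V_m}w^{\Deg(i)},\qquad
P_\star=\sum_{d\ge1}\alpha\,\mathrm{Beta}(d,\alpha+1)\,w^d ,
\]
where $\mathrm{Beta}$ is the Beta function. The series $P_\star$ is the
constant in \cite[Theorem~2.12]{ZD}.

\subsubsection{Network Properties}

The power law enters only through the following facts, which are deduced in
Section~\ref{app:deg} from Pitman's limit theorems.

\begin{prop}\label{prop:deg}
Almost surely $v_m\to\infty$, $v_m=o(m)$, and $Q_m\to Q:=1-(1-w)^\alpha$.
Moreover, $3\alpha/4<Q<(1+\alpha)P_\star$.
\end{prop}

\subsubsection{Consistent recovery of block structure}

Let $\Lab_m$ be the set of labelings of $V_m$ with margin at least $0.9\mu$.
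The factor $0.9$ leaves room for labelings whose margins only converge to
$\mu$. Let $M_m$ and $M_m^D$ be the largest misclassification rates on $V_m$
and on $V_m^D$ over all $\ell\in\Lab_m$, and set them to zero if $\Lab_m$ is
empty.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{assm} holds.
\begin{enumerate}
\item[(a)] Let $\Pout=\Pout(m)$ be any $\F_m$-measurable sequence with
$\Pout\to P_\star$ almost surely. Then, almost surely, for all large $m$ and
all $u\ge1/e$,
\begin{equation}\label{eq:main}
\Prob\big[M_m\ge eu\Pout\mid\F_m\big]\le
\exp\big[-e\,v_m\Pout\,u\log u\big].
\end{equation}
\item[(b)] Let $D_m\to\infty$ with $D_m=o(m)$. Then, almost surely,
$V_m^{D_m}$ is non-empty for all large $m$, and
\[
\lim_{m\to\infty}\Prob\big[M_m^{D_m}\ge\epsilon\big]=0
\quad\text{for every }\epsilon>0 .
\]
If also $D_m\ge8\mu^{-2}\log m$, then $\Prob[M_m^{D_m}>0]\to0$.
\end{enumerate}
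\end{thm}

The proof is in Section~\ref{app:main}. Every labeling in $\Lab_m$, whether
fixed beforehand or computed from the data, has rates at most $M_m$ and
$M_m^D$. Taking $\mu$ to be the constant $\mu_{\min}$ of~\cite{ZD} thus gives
both conclusions of their Theorem~2.12. The right side of~\eqref{eq:main} is
random, so the probability has to be conditional; the proof in~\cite{ZD} also
conditions on propensities and degrees.

\begin{rmk}[The meaning of $\Pout$]
The statement in~\cite{ZD} specifies $\Pout$ only through its limit $P_\star$,
and part~(a) covers every such choice. Their appendix introduces $\Pout$ as an
average of exact error probabilities. That average need not have the stated
limit, since it vanishes when $a=1$ and $\ell=B$. The quantity actually
evaluated there is the degree average $Q_m$, with the Yule--Simon law
$\alpha\,\mathrm{Beta}(d,\alpha+1)$ in place of the true limiting law
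\eqref{eq:pitman}. Our proof needs only $\Pout\ge Q_m/(1+\alpha)$ for large
$m$, so \eqref{eq:main} holds for $\Pout=Q_m$ as well.
\end{rmk}

\section{Discussion}\label{sec:disc}

We have derived both parts of the consistency theorem from one inequality: a
set of nodes of total degree $d$ is entirely misclassified with conditional
probability at most $w^d$. This replaces the node-wise Bernstein bounds, the
directed model, the return to the undirected model, and the search for a
suitable cutoff. Uniformity over labelings costs only a constant factor,
because finitely many nodes carry nearly all of the propensity.

Like the original, the theorem treats two balanced blocks and assumes that a
labeling with positive margin is available. It does not construct such a
labeling, and it does not address the Gibbs sampler of~\cite{ZD}. The case of
several blocks with unequal parameters is a natural next question.

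\appendix
\section{Appendix}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We condition on $f$ throughout, and write $v=v_m$ and $\nu=\mu/\sqrt2$.
By~\eqref{eq:model}, either end of an interaction is at node $i$ with
probability $f_i/2$. Given this, its partner is at $j$ with probability
$\B(B(i),B(j))f_j$.

\paragraph{Votes.}
Choose a finite set $H$ of nodes with total propensity at least $1-\mu/20$ in
each block. Given $\eta:H\to\{1,2\}$, an end in block $b$ has \emph{vote}
$X=+1$ if its partner is at a node $j\in H$ with $\eta(j)=b$, and $X=-1$
otherwise. Let $W_\eta$ be the set of nodes in $V_m$ whose votes sum to at most
zero. Call $\eta$ \emph{admissible} if, for both $b$, the expected vote of an
end in block $b$ is at least $0.8\mu$. There are at most $2^{|H|}$ admissible
maps, and they do not depend on the data.

Suppose that $H\subseteq V_m$ and $\ell\in\Lab_m$, and let $\eta=\ell|_H$. An
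end in block $b$ votes $-1$ under this fixed $\eta$ with probability at most
\[
\frac{\mu}{20}+a(1-\gamma_b)+(1-a)\gamma_{3-b}
=\frac{\mu}{20}+\frac{1-\mu_b}{2}\le\frac12-0.4\mu ,
\]
because the denominators defining $\gamma_1,\gamma_2$ are at most one. If
$\hat B(i)\ne B(i)$, then at most half of the ends at $i$ have a partner
labeled $B(i)$. Hence
\begin{equation}\label{eq:incl}
\eta\text{ is admissible, and }\{i\in V_m:\hat B(i)\ne B(i)\}\subseteq W_\eta .
\end{equation}

\paragraph{Pooling the votes.}
Split the population into finitely many \emph{classes}: each node of $H$ is a
class, and the remaining nodes of each block form a class. The class of an end
is that of its node. Let $\G_m$ be generated by $\F_m$ and the classes of the
$2m$ ends. All votes are determined by $\G_m$.

Let $G_m\in\G_m$ be the event that $H\subseteq V_m$ and that
$\sum_{\text{ends in }C}(X-\nu)\ge0$ for every class $C$ and every admissible
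$\eta$. Grouped by interaction, each such sum has $m$ bounded i.i.d.\ terms,
with positive mean since $0.8\mu>\nu$. By Hoeffding's inequality~\cite{Hoe} it
is negative with exponentially small probability. Also,
$\Prob(i\notin V_m)\le(1-f_i/2)^m$ for $i\in H$. Thus
\begin{equation}\label{eq:good}
\Prob(G_m^c)=O(e^{-cm})\quad\text{for some }c>0 .
\end{equation}

We use Maclaurin's inequality \cite[Theorem~52]{HLP}: if $x_1,\ldots,x_n\ge0$
have mean $\bar x$ and $S$ is a uniform $d$-element subset of
$\{1,\ldots,n\}$, then $\E\prod_{h\in S}x_h\le\bar x^{\,d}$.\footnote{If
$x_i<\bar x<x_j$, replace $x_i,x_j$ by $\bar x,\ x_i+x_j-\bar x$. Their sum is
unchanged and their product grows, so the expectation does not decrease. After
at most $n$ such steps all entries equal $\bar x$.}

\begin{lemma}\label{lem:pool}
On $G_m$, for every admissible $\eta$ and every $A\subseteq V_m$,
\[
\Prob(A\subseteq W_\eta\mid\G_m)\le\prod_{i\in A}w^{\Deg(i)} .
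\]
\end{lemma}

\begin{proof}
By~\eqref{eq:model}, the probability of a sequence of $m$ interactions depends
only on the classes of its ends and on the degrees. Given $\G_m$, all
compatible assignments of nodes to ends are therefore equally likely. So the
ends occupied by $A$ form a uniform subset of prescribed size in each class,
independently between classes. There are $d=\sum_{i\in A}\Deg(i)$ of them in
all.

Give each end the weight $1-\nu X>0$, and let $Z$ be the product of the weights
of these $d$ ends. On $G_m$ the mean weight in each occupied class is at most
$1-\nu^2$, so Maclaurin's inequality gives $\E(Z\mid\G_m)\le(1-\nu^2)^d$. If
$A\subseteq W_\eta$, then at least half of the $d$ votes are $-1$, and so
$Z\ge(1+\nu)^{d/2}(1-\nu)^{d/2}=(1-\nu^2)^{d/2}$. By Markov's inequality this
has probability at most $(1-\nu^2)^{d/2}\le e^{-\nu^2d/2}=w^d$.
\end{proof}

\paragraph{Proof of (a).}
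By Proposition~\ref{prop:deg} we may take $m$ so large that
$3\alpha/4\le Q_m\le(1+\alpha)\Pout$. Put $t=eu\Pout v$, so that the claim
reads $\Prob(vM_m\ge t\mid\F_m)\le u^{-t}$. This is trivial if $u\le1$, and
also if $t>v/2$, since $M_m\le1/2$. Assume then that $u>1$ and $t\le v/2$.

Let $\lambda=eu/(1+\alpha)>1$. On $G_m$, for admissible $\eta$, the binomial
theorem and Lemma~\ref{lem:pool} give
\begin{align*}
\E\big(\lambda^{|W_\eta|}\mid\G_m\big)
&=\sum_{A\subseteq V_m}(\lambda-1)^{|A|}\,\Prob(A\subseteq W_\eta\mid\G_m)\\
&\le\prod_{i\in V_m}\big(1+(\lambda-1)w^{\Deg(i)}\big)
\le e^{(\lambda-1)vQ_m}\le e^{t-vQ_m}.
\end{align*}
By Markov's inequality,
\[
\Prob(|W_\eta|\ge t\mid\G_m)\le u^{-t}(1+\alpha)^te^{-vQ_m}
\le u^{-t}e^{\alpha v/2-3\alpha v/4}=u^{-t}e^{-\alpha v/4}.
\]
We sum over $\eta$ using~\eqref{eq:incl}, and average over $\G_m$ given $\F_m$.
Since $u\le1/(2e\Pout)\le4/(3e\alpha)<1/\alpha$, we have
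$u^t\le\alpha^{-v/2}$, and therefore
\[
u^{t}\,\Prob(vM_m\ge t\mid\F_m)\le
2^{|H|}e^{-\alpha v/4}+\alpha^{-v/2}\,\Prob(G_m^c\mid\F_m).
\]
The right side does not involve $u$. By~\eqref{eq:good}, the series
$\sum_me^{cm/2}\Prob(G_m^c\mid\F_m)$ has finite mean, so
$\Prob(G_m^c\mid\F_m)=O(e^{-cm/2})$ almost surely. As $v\to\infty$ and
$v=o(m)$, the right side tends to zero and is eventually below one. \qed

\paragraph{Proof of (b).}
For any fixed node, $\Deg(i)/m\to f_i>0$ almost surely. Hence $V_m^{D_m}$ is
eventually non-empty. On $G_m$, Lemma~\ref{lem:pool} shows that a node of
degree at least $D$ lies in some admissible $W_\eta$ with conditional
probability at most $2^{|H|}w^D$. By~\eqref{eq:incl}, Markov's inequality and
the bound $v\le2m$,
\[
\Prob(M_m^D\ge\epsilon)\le\Prob(G_m^c)+2^{|H|}w^D/\epsilon,\qquad
\Prob(M_m^D>0)\le\Prob(G_m^c)+2^{|H|}\,2m\,w^D .
\]
With $D=D_m$, the first bound tends to zero. So does the second if
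$D_m\ge8\mu^{-2}\log m$, for then $w^{D_m}\le m^{-2}$. Bounded convergence
removes the conditioning on $f$. \qed

\subsection{Proof of Proposition~\ref{prop:deg}}\label{app:deg}

We use the following result \cite[Theorems~3.2 and~3.8, Lemma~3.11]{Pit}, also
recorded in \cite[Lemma~2.2]{KMK}. In an i.i.d.\ sample of size $n$ from
$\mathrm{GEM}(\alpha,\theta)$ propensities, let $K_n$ be the number of distinct
values, and let $K_{n,d}$ be the number of values seen exactly $d$ times.
Almost surely $K_n/n^\alpha$ has a finite positive limit, and for every
$d\ge1$,
\begin{equation}\label{eq:pitman}
\frac{K_{n,d}}{K_n}\to s_d:=
\frac{\alpha(1-\alpha)(2-\alpha)\cdots(d-1-\alpha)}{d!}.
\end{equation}

By~\eqref{eq:model}, the successive ends in one block form such a sample, whose
size is asymptotic to $m$. Hence $v_m$ has order $m^\alpha$. The fraction of
nodes of degree $d$ is a weighted average of the fractions in the two blocks,
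so it tends to $s_d$. Dominated convergence and the binomial series give
$Q_m\to\sum_ds_dw^d=1-(1-w)^\alpha=Q$. The first term of the series shows that
$Q\ge\alpha e^{-1/4}>3\alpha/4$.

Finally, put $y_d=\alpha\,\mathrm{Beta}(d,\alpha+1)$. Then
$s_1=\alpha=(1+\alpha)y_1$, and
\[
\frac{s_{d+1}}{s_d}=\frac{d-\alpha}{d+1}<\frac{d}{d+\alpha+1}
=\frac{y_{d+1}}{y_d}.
\]
Thus $s_d<(1+\alpha)y_d$ for all $d\ge2$, and so $Q<(1+\alpha)P_\star$. \qed

\end{document}
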